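# Belief Affirming and Convergence of Fictitious Play Are Undecidable

Claude

*Autonomous unpublished manuscript*

We show that for some fixed $N$ no algorithm decides, given an $N\times N$ two-person game with integer payoffs, whether every discrete fictitious play is belief affirming, whether every one is smooth, or whether every one approaches equilibrium. This holds even for games whose only equilibrium is strict. Global convergence is also undecidable for continuous fictitious play and, from interior initial conditions, for the replicator dynamics and multiplicative weights. *Journal of Economic Literature* Classification Numbers: C63, C72, C73, D83.

## 1. INTRODUCTION

Two players meet again and again in the same finite game. Each counts how often her rival has used each strategy, takes these frequencies as a forecast, and chooses a best reply. This is fictitious play, and much of its theory is an attempt to say in which games it works.

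One meaning of "works" is that beliefs approach equilibrium. They do in zero-sum games (Robinson [18]), in games with identical interests (Monderer and Shapley [16]), and in nondegenerate $2\times n$ games (Berger [5]). They need not in Shapley's example [19]. Monderer, Samet, and Sela [15] proposed a second meaning: play is *belief affirming* if the payoff a player expects comes to agree with her average past payoff. They proved, as did Fudenberg and Levine [10], that this happens whenever play is *smooth*, that is, whenever switches have vanishing frequency. They also remarked that they had no characterization of smooth play.

In this paper we show that none of these three properties has an effective characterization. For each recursively enumerable set $K$ of integers we construct a sequence of games, indexed by $n$ and all of one size. Each has a unique equilibrium, which is strict.

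*If $n\in K$, then every fictitious play, from any priors and under any tie-breaking, eventually stays at the equilibrium. If $n\notin K$, then from a certain pure initial profile, and from all priors near it, neither player ever uses her equilibrium strategy, and discrete play is neither smooth nor belief affirming.*

Taking $K$ to be the halting set gives undecidability. It also follows that, for games of one fixed size, the properties cannot be described by finitely many polynomial inequalities, and no sound system of checkable proofs certifies all their failures. Even when all plays reach equilibrium, the time they need has no computable bound.

Earlier negative results on fictitious play include chaos (van Strien and Sparrow [20]), exponential delay (Brandt, Fischer, and Harrenstein [8]), and arbitrarily slow polynomial convergence in zero-sum games (Abernethy, Lazarsfeld, and Wibisono [1]). Biggar and Papadimitriou [6] study the computation of stable cycles. The closest work is that of Andrade, Frongillo, and Piliouras [2]. They showed that the replicator dynamics can simulate Turing machines, so that reachability from a prescribed initial point is undecidable.¹

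Our question concerns the game rather than one path. We must therefore control every play, including those whose priors encode no sensible computation and those that linger on ties. We know of no earlier undecidability result of this kind for learning in games. Outside game theory, Blondel, Bournez, Koiran, and Tsitsiklis [7] derived the undecidability of global stability for saturated linear systems from Hooper's work [12] on machines that halt from every configuration. We follow that plan. Computation by piecewise affine maps and by piecewise constant vector fields goes back to Moore [17] and to Asarin, Maler, and Pnueli [3].

In Section 2 we define a class of processes that contains discrete and continuous fictitious play. In Section 3 we show that a version of Shapley's example considered in [15] is an exact clock. The proof uses the argument by which continuous play was shown there to be belief affirming. Section 4 describes the machine, and Section 5 builds games in which the players run it. The results on fictitious play are in Section 6. In Section 7 we show that the same construction applies to exponential weighting rules.

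Our games are very large and their payoffs are not generic. We make no claim about small games, or about the suggestion in [15] that play is generically smooth.

¹ A single discrete path is easily made to compute. Symmetric fictitious play in a symmetric game repeatedly finds the largest entry of a vector and adds the corresponding column of a matrix. This is essentially the "Waterfall Model," a Turing-complete programming language due to ais523.

## 2. FICTITIOUS PLAY AND PROCESSES WITH SLACK

Let $S^1,S^2$ be finite strategy sets. Write $u^i(a,b)$ for the payoff of player $i$ when she uses $a$ and her rival uses $b$, extended linearly to mixed strategies. A *prior* of player $i$ is a nonzero vector $w^i$ of nonnegative weights on $S^{-i}$.

A *discrete fictitious play* is a sequence $\sigma(1),\sigma(2),\dots$ of pure profiles in which $\sigma^i(t)$ is a best reply to the belief obtained by normalizing
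$$w^i+\sum_{1\le\tau<t}\sigma^{-i}(\tau).$$
The definition in [15] is the case in which the priors come from a pure profile played in period 0. A *continuous fictitious play* is a measurable path of mixed profiles that satisfies the same condition for almost every $t\ge1$, with an integral in place of the sum. Such paths exist for all priors, by the standard existence theorem for differential inclusions (see [4]).

Let $E^i(t)$ be the payoff that player $i$ expects in period $t$ under her belief, and let $A^i(t)$ be her average payoff before $t$. A discrete play is *belief affirming* if $E^i(t)-A^i(t)\to0$ for both players. It is *smooth* if the fraction of periods in which someone switches tends to zero. A play *approaches equilibrium* if every limit point of the beliefs is a Nash equilibrium.

More generally, a *process* consists of a starting time $t_0\ge0$, a measurable path $\sigma$ of mixed profiles, and *scores*
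$$U^i(a,t)=U^i(a,t_0)+\int_{t_0}^t u^i(a,\sigma^{-i}(s))\,ds,$$
whose initial values are arbitrary. It has *slack* $\varepsilon(t)$ if, for almost every $t$, each strategy in the support of $\sigma^i(t)$ has a score within $\varepsilon(t)$ of player $i$'s highest score. This is a deterministic form of the mean-based condition of [9]. Statements about what is played will always refer to almost every time and to every strategy in the support.

A continuous fictitious play has slack 0. A discrete one, held constant between integer times, has slack $2\max|u^i|$. Changing the initial scores by at most $c$, while keeping the path, adds at most $2c$ to the slack.

Call a process *complete* if it starts at time 0 with zero scores and has slack 0. The following limit argument is standard (compare [4]).

**LEMMA 1.** *If $\sigma$ has slack $o(t)$, then there are a complete process $\bar\sigma$ and a sequence $\mu\to\infty$ along which*
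$$\frac1\mu\int_{t_0}^{t_0+\mu t}\sigma\;\longrightarrow\;\int_0^t\bar\sigma\qquad\text{locally uniformly in }t.$$

*Proof.* The functions on the left vanish at 0 and are uniformly Lipschitz. A subsequence therefore converges, and its limit is the integral of a path $\bar\sigma$ of mixed profiles. The rescaled scores converge to those of $\bar\sigma$ started from zero.

Suppose the limiting score of $a$ is not maximal at $t>0$. Then for large $\mu$ it trails by more than the slack throughout a fixed neighborhood of $t$. Hence $a$ is unused there, and so it is unused there by $\bar\sigma$. ∎

Below, $\|\cdot\|$ and distances refer to the maximum norm. Constants in $O(\cdot)$ do not depend on the index $n$.

## 3. SHAPLEY'S EXAMPLE AS A CLOCK

In the *clock game* the moves of player 1 are the even residues modulo 6, and those of player 2 are the odd ones. A player who uses $j$ against $l$ receives $v(j,l)$, where
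$$v(j,j-1)=3,\qquad v(j,j+1)=1,\qquad v(j,j+3)=0.$$
This is the example in [15, Section 2] with $x=3$ and $y=1$.

Each player has a vector $X=(X_l)$ that accumulates her rival's three moves, with $|X|:=\sum_lX_l=t$. The score of her move $j$ is $V_j=\sum_l v(j,l)X_l$. The differences between her scores, together with $t$, determine $X$ linearly. In particular, her three scores are equal only when $X$ is uniform.

Call $t$ a *$k$-turn* if $V_k(t)=V_{k-2}(t)$ and the three *leads*
$$\ell=(V_k-V_{k+2},\;V_{k-1}-V_{k+1},\;V_{k-1}-V_{k+3})$$
are positive. The owner of move $k$ is then the *sender* and her rival is the *receiver*. The *deviation* at the turn is $d=\ell-t(1,2,1)$.

**LEMMA 2.** *Let $t$ be a $k$-turn. Suppose the slack is at most $\varepsilon\ge0$ on $[t,t+\ell_2]$ and all leads exceed $10\varepsilon$. Then there is a $(k+1)$-turn $t'>t$ such that the moves played in $[t,t']$ are $k$ and $k-1$, except on a set of measure at most $\varepsilon$. Moreover,*
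$$t'=2t+d_2/2+O(\varepsilon),\qquad \|d'\|_1\le\|d\|_1+O(\varepsilon),\tag{1}$$
*where $d'$ is the deviation at $t'$.*

*Proof.* Score differences change at rate at most 3. Let $t''$ be the first time at which one of the receiver's two leads falls to $\varepsilon$. Then $t''-t>3\varepsilon$, and until $t''$ she plays $k-1$. Meanwhile $V_k-V_{k-2}$ grows at rate 2 and $V_k-V_{k+2}$ at rate 3, so the sender plays $k$ after $t+\varepsilon/2$.

From then on $V_{k-1}-V_{k+3}$ grows at rate 1 and $V_{k-1}-V_{k+1}$ falls at rate 2. At $t''$ move $k$ leads both alternatives by more than $6\varepsilon$. The sender therefore keeps it until $t'=t''+\varepsilon/2\le t+\ell_2$, which is a $(k+1)$-turn.

These rates give $t'-t=\ell_2/2+O(\varepsilon)$ and
$$\ell'=(\ell_3+\ell_2/2,\;\ell_1+3\ell_2/2,\;\ell_2)+O(\varepsilon).$$
Hence $d'=(d_3,\;d_1+d_2/2,\;d_2/2)+O(\varepsilon)$, and (1) follows. ∎

We call $[t,t']$ a *round*. Put $\delta=\|d\|_1+\varepsilon$. Solving for $X$ at the turn shows that at time $\theta t$ in the round,
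$$\begin{aligned}
\text{sender:}\quad&(X_{k-1},X_{k+1},X_{k+3})=\tfrac t{21}(21\theta-10,\;2,\;8)+O(\delta),\\
\text{receiver:}\quad&(X_k,X_{k+2},X_{k+4})=\tfrac t{21}(21\theta-20,\;4,\;16)+O(\delta).
\end{aligned}\tag{2}$$

**LEMMA 3.** *Consider a complete process in the clock game in which neither player's $X$ is uniform at any $t>0$. Then $(0,\infty)$ is divided into rounds by $k$-turns $t_k$, $k\in\mathbb Z$, all with deviation zero, and $t_{k+1}=2t_k$.*

*Proof.* Call a time *regular* if each player has a unique best move and the two moves are adjacent residues. We first show that regular times accumulate at 0.

Suppose that $(0,\tau)$ contains none. At almost every time, each best move of a player earns, against her rival's current mixture, exactly the derivative of her highest score. This is the observation behind belief affirming of continuous play in [15].

Consider such a time. If one player has a single best move then so has the other, because the three payoffs against a pure move are distinct. The moves are not adjacent, so both earn 0.

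Otherwise each player has exactly two best moves, say $\{k-1,k+1\}$ and $\{l-1,l+1\}$. The advantage of $k+1$ over $k-1$ against $k,k+2,k+4$ is $2,1,-3$, respectively. Indifference therefore requires $k+4\in\{l-1,l+1\}$, and likewise $l+4\in\{k-1,k+1\}$. Thus $l=k+3$. The rival mixes $k+2$ and $k+4$ with probabilities $3/4$ and $1/4$, and the best moves earn $3/4$.

It follows that the highest score at $\tau$ is at most $3\tau/4$. But a player's three scores sum to $4\tau$, a contradiction.

Now let $s$ be regular, with best moves $k$ and $k-1$. They are played until $k+1$ catches up with $k-1$. That time is a $(k+1)$-turn, and both the time and its deviation are $O(s)$. Lemma 2 with $\varepsilon=0$ describes all later play, since $\ell_2'\ge3\ell_2/2$ prevents turns from accumulating. By (1), all later deviations are $O(s)$. Let $s\to0$ through regular times. ∎

## 4. MACHINES THAT HALT FROM EVERY CONFIGURATION

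A *stack* is an infinite sequence of bits, listed from the top. Its *value* is the number of 1's before the first 0, and may be infinite. A *stack machine* has finitely many stacks and finitely many control states, one of which is the halting state.

The machine is run with a parameter $n\ge2$. At each step it *reads*, for each stack, whether the value is 0, lies between 1 and $n-1$, or is at least $n$. The readings and the control state determine the next control state and one operation on each stack: push a bit, pop, or do nothing. A *configuration* is any control state together with any stack contents. The *height* of a stack in a run is the number of pushes so far minus the number of pops.

The recursion in the next proof is an adaptation of Hooper's idea [12]; see also Kari and Ollinger [13].

**LEMMA 4.** *For every recursively enumerable set $K$ there is a stack machine with the following properties for all $n\ge2$.*

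(a) *If $n\in K$, it halts from every configuration.*

(b) *If $n\notin K$, it runs forever from its initial control state with all stacks filled with 0's. After $k$ steps of this run, all heights lie between 0 and $O(\log^2(k+2))$.*

*Proof.* Some counter machine, started with $n$ in its first counter and zero in the others, halts exactly when $n\in K$ (Minsky [14]). Precede it by a loop that raises the first counter until it is at least $n$. We obtain a program $M$, independent of $n$, that uses only our readings and halts from zero counters exactly when $n\in K$.

Each counter is represented by the value of a stack. There are three more stacks: $P_0$, $P_1$, and a log. The main loop repeats forever the instructions "push 1 on $P_0$; call RUN(0)." For $i\in\{0,1\}$, the procedure RUN($i$) is as follows.

1. If $P_i$ has value 0, return. Otherwise pop $P_i$, push 0 on $P_{1-i}$ and on each counter stack, and put $M$ in its initial state.
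2. While $P_i$ has positive value: move a 1 from $P_i$ to $P_{1-i}$; perform a step of $M$ and push its description on the log; halt if $M$ has halted; call RUN($1-i$).
3. While $P_{1-i}$ has positive value: move a 1 from $P_{1-i}$ to $P_i$; pop a description from the log and undo that step; call RUN($1-i$).
4. Pop $P_{1-i}$ and each counter stack, push 1 on $P_i$, and return.

A call saves on the log the state of $M$ and the return point (main loop, line 2, or line 3). A return retrieves them. The index $i$ is kept in the control state, and a return from RUN($i$) to line 2 or 3 resumes with index $1-i$. Log entries are binary words of a fixed length. The machine halts if it retrieves a meaningless word.

The *budget* of a call to RUN($i$) is the value of $P_i$ when the call is made. A call with finite budget $b$ makes only calls with smaller budgets. By induction, whatever lies deeper in the stacks, it either halts the machine or returns with everything restored. It follows that line 2 performs the true computation of $M$ from zero counters, for up to $b-1$ steps. A call can thus halt the machine only if $M$ halts. If $M$ halts after $m$ steps, then every call with budget greater than $m$, finite or infinite, does halt the machine.

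To prove (a), suppose that $M$ halts after $m$ steps and that some run is infinite. Every call begun during this run has budget at most $m$ and returns with everything restored, so we may skip over these calls. The remaining run never enters the main loop, where budgets grow without bound. After finitely many steps it is therefore at the test of line 2 or 3 in some RUN($i$). Let $p$ be the value of $P_{1-i}$ at that moment.

Each pass through line 2 raises this value by one, each pass through line 3 lowers it by one, and each pass makes a call whose budget is the new value. Hence $p\le m+1$, and both loops end. Line 3 is passed at least $p$ times, so on return $P_i$ has value at least $p+1$. The machine then resumes RUN($1-i$) at a loop test, with a larger $p$. This can happen only finitely often, a contradiction.

In case (b) every call returns, and no original bit is popped. While the main loop's budget is $b$, at most $b+1$ calls are nested and each occupies $O(b)$ cells. The duration $D_b$ of a call with budget $b$ satisfies $D_b\ge1+D_1+\dots+D_{b-1}$, so $D_b\ge2^{b-1}$. Thus $b=O(\log(k+2))$ at step $k$. ∎

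Fix this machine. By enlarging its control, assume that each control state records the operations of the preceding step, including the bits popped. The initial state records "do nothing."

Encode a stack $\omega$ by the point $\sum_{j\ge1}2\omega_j3^{-j}$ of the Cantor set. Pushing the bit $b$ is the map $x\mapsto(x+2b)/3$, and popping $b$ is its inverse. The three readings correspond to the intervals
$$[0,\tfrac13],\qquad[\tfrac23,\,1-2\cdot3^{-n}],\qquad[1-3^{-n},\,1].\tag{3}$$

Let $\mathbb R^Q$ have one coordinate for each stack and one for each control state. To each nonhalting state $q$ and each list of readings assign a *box* $B\subset\mathbb R^Q$. Its side in coordinate $q$ is $[2/3,1]$, its other control sides are $[0,1/3]$, and its stack sides are given by (3). Put
$$\eta=3^{-n}/10.$$
Distinct boxes are at least $10\eta$ apart.

Define an affine map $F_B:\mathbb R^Q\to\mathbb R^Q$ as follows. Its control coordinates are constant, equal to $3/4$ for the next control state and 0 for the others. On a stack coordinate $\zeta$ it is
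$$g(\zeta)-\tfrac14\,\bar g^{-1}(\zeta),$$
where $g$ is the operation now prescribed and $\bar g$ is the recorded one. The coefficients of $F_B$ do not depend on $n$. For $z$ within $\eta$ of $B$ write $F(z)=F_B(z)$; then $\|F(z)\|\le4$.

The players will carry out the recursion
$$z_{k+1}=\tfrac14z_{k-1}+F(z_k).\tag{4}$$
The term $z_{k-1}/4$ appears because a fictitious player never discards old observations. The term in $\bar g^{-1}$ is there to cancel it. Let $z^*$ be the unit vector of the initial control state.

**LEMMA 5.** (a) *If $n\in K$, then (4) has no solution $(z_k)_{k\in\mathbb Z}$ with every term within $\eta$ of a box.*

(b) *For each $\lambda\in[3/4,1)$ there is $\kappa>0$ such that the following holds for all $n\notin K$. Let $z_{-1}=0$ and $z_0=z^*$. Suppose that, for $0\le j<k$, the point $z_j$ is within $\eta$ of a box and*
$$\|z_{j+1}-\tfrac14z_{j-1}-F(z_j)\|\le\kappa\eta\lambda^j.$$
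*Then $z_k$ is within $\eta/2$ of the box of the configuration reached after $k$ steps in Lemma 4(b).*

*Proof.* (a) Suppose there is such a solution. The control coordinates of (4) show that the state of the box near $z_{k+1}$ is the one prescribed by the box near $z_k$. Fix a stack, with coordinates $\zeta_k$ and operations $g_k$, and put $y_k=\zeta_{k+1}-g_k(\zeta_k)$. Then
$$y_k=\tfrac14\bigl(\zeta_{k-1}-g_{k-1}^{-1}(\zeta_k)\bigr),\qquad\text{so}\qquad|y_k|\le\tfrac34|y_{k-1}|.\tag{5}$$
The two-sided sequence $y_k$ is bounded, and hence it vanishes.

Let $x_0$ be a point of the Cantor set nearest to $\zeta_0$, and put $x_{k+1}=g_k(x_k)$. We claim that $x_k$ is a nearest Cantor point to $\zeta_k$ for every $k\ge0$.

Assume this for $k$. The intervals (3) have their endpoints in the Cantor set and are at least $10\eta$ apart. Hence $x_k$ lies in the interval that is within $\eta$ of $\zeta_k$. If $g_k$ is a pop, it maps the half of the Cantor set containing $x_k$ onto the whole set by a similarity, which proves the claim for $k+1$. If $g_k$ is a push, it maps the whole set onto one half, and $g_k(\zeta_k)$ lies on the same side of $1/2$ as that half. The claim again follows.

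The points $x_k$ thus give the same readings as the $\zeta_k$. They encode an infinite run, contrary to Lemma 4(a).

(b) Use induction on $k$. The control coordinates of $z_k$ are within $\eta/8+\kappa\eta$ of the required intervals. For a stack, $y_{-1}=0$, and (5) now reads $|y_j|\le\frac34|y_{j-1}|+\kappa\eta\lambda^j$. Hence $|y_j|\le(j+1)\kappa\eta\lambda^j$.

Let $x_j$ be the true code and $h_j\ge0$ the height. The slope of $g_j$ is $3^{h_j-h_{j+1}}$, so
$$|\zeta_k-x_k|=\Bigl|\sum_{j<k}3^{h_{j+1}-h_k}y_j\Bigr|\le\kappa\eta\sum_{j\ge0}(j+1)\lambda^j3^{h_{j+1}}.$$
By Lemma 4(b) the series is bounded independently of $n$. Choose $\kappa$ small. ∎

## 5. GAMES THAT RUN THE MACHINE

Each player will have a *record* $r=(X,Z,W,D)$, to which only her rival's strategies contribute. Here $X$ is as in Section 3, and $Z\in\mathbb R^Q$ holds a configuration. The number $W$ counts alarms. The number $D$ will be used in Section 6.

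For each of her own clock moves $j$, put $T_j=\frac{21}8X_{j+3}$. We say that her record is

- *in window $j$* if $X_{j+1}<X_{j-1}$ and $\frac54T_j<|X|<\frac74T_j$;
- *faulty* if, for some $j$, it is in window $j$ and $Z/T_j$ is not in the open $\eta$-neighborhood of any box;
- *central* if all three $X_l$ exceed $|X|/4$;
- *worried* if $100W>|X|$;
- *resigned* if $10W>|X|$.

We also use the condition $D>0$, the conditions that $Z/T_j$ lie in the open $2\eta$-neighborhood of a box $B$, and the conditions
$$|X|<\tfrac32T_j+\tfrac1{20}T_j\,F_{B,m}(Z/T_j),\qquad m\in Q.\tag{6}$$
After multiplying out by $T_j$, all these are Boolean combinations of finitely many inequalities $L(r)>0$ with $L$ linear. Call these inequalities *tests*. Their number does not depend on $n$, and their coefficients are affine functions of $\eta$ with rational coefficients.

A *strategy* $a$ consists of a clock move $j(a)$ and an answer $a_L\in\{0,1\}$ to each test, where 1 means yes. It *claims* a condition if the condition holds according to these answers. Its *output* $f(a)$ is the following vector in the rival's record space.

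- The $X$-part is the unit vector of $j(a)$.
- Suppose $a$ claims that the record is in window $j$ and that $Z/T_j$ is in the $2\eta$-neighborhood of $B$. Take the first such pair $(j,B)$ in a fixed order. Coordinate $m$ of the $Z$-part is then $20$ if $a$ claims (6), and $-20$ otherwise. If there is no such pair, the $Z$-part is 0.
- The $W$-part is 1 if $a$ claims that the record is faulty, central, or worried. Otherwise it is 0.
- The $D$-part is $2a_D-1$, where $a_D$ is the answer to the test $D>0$.

Let $G_n^0$ be the game with payoffs
$$u_0^i(a,b)=v(j(a),j(b))+\sum_La_L\,L(f(b)).$$
Given initial records with $|X|=t_0$, let $r^i(t)=r^i(t_0)+\int_{t_0}^tf(\sigma^{-i})$. We say that the scores *come from records* if
$$U^i(a,t)=V_{j(a)}(t)+\sum_La_L\,L(r^i(t))\tag{7}$$
at $t=t_0$. In $G_n^0$ this equation then holds at all times. Its additive form has two consequences for a process with slack $\varepsilon$. The clock moves form a process in the clock game with slack $\varepsilon$. And each test is answered truthfully whenever $|L(r)|>\varepsilon$.

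The next lemma shows how the sender transmits $F(z)$ through the times at which she changes her answers to (6).

**LEMMA 6.** *There is $\kappa_0>0$, independent of $n$, with the following property. Consider a process in $G_n^0$ whose scores come from records. Let $t$ be a $k$-turn, let the slack be at most $\varepsilon$ on $[t,4t]$, and suppose that $\delta=\|d\|_1+\varepsilon\le\kappa_0\eta t$. Let $z$ be the sender's $Z(t)/t$. Then in the round that begins at $t$:*

(a) *Nobody claims to be central, and the receiver claims no window. In particular, the sender's $Z$ is constant.*

(b) *If $z$ is within $\eta$ of a box, the receiver's $Z$ changes by $2tF(z)+O(\delta)$. If $z$ is within $\eta/2$ of a box, nobody claims to be faulty.*

(c) *If $\delta=0$ and $z$ is farther than $\eta$ from every box, the sender claims to be faulty throughout $(5t/4,7t/4)$.*

*Proof.* For small $\kappa_0$, Lemma 2 applies and (2) holds, with $1\le\theta\le2+O(\delta/t)$. Ignore the error terms for the moment. Each player has a coordinate with $X_l/|X|\le4/21$, so neither is central. Window $j$ requires
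$$32/7<21X_{j+3}/|X|<32/5.$$

For the receiver this ratio is at most 4 when $j=k-1$, and at least 8 when $j=k+1$. Her window $k+3$ would require $X_{k+4}<X_{k+2}$, which is false. For the sender the ratio is at least 11 when $j=k+2$, and at most 2 when $j=k+4$.

Each of these failures has a margin proportional to $t$. For small $\kappa_0$ they survive the error terms and are reported truthfully. This proves (a).

For the sender, $T_k=t+O(\delta)$. She therefore claims window $k$ during $(5t/4,7t/4)$ and at no other time, up to $O(\delta)$ at each end. Suppose $z$ is within $\eta$ of $B$. She then claims the $2\eta$-neighborhood of $B$ and that of no other box, since the tests that decide this have margin at least $\eta t-O(\delta)$.

Her answer to (6) changes from yes to no within $O(\delta)$ of the time $(3/2+F_m(z)/20)t$, which lies inside the window. Her total output in coordinate $m$ is thus
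$$20t\Bigl(\frac14+\frac{F_m(z)}{20}\Bigr)-20t\Bigl(\frac14-\frac{F_m(z)}{20}\Bigr)+O(\delta)=2tF_m(z)+O(\delta).$$
If $z$ is within $\eta/2$ of $B$, she also claims its $\eta$-neighborhood. This proves (b). In case (c), for each box some test of its $\eta$-neighborhood fails strictly, and she says so. ∎

If Lemma 6 applies in successive rounds and $z_k$ denotes the sender's $Z(t_k)/t_k$, then (a) and (b) give, for $z_k$ within $\eta$ of a box,
$$t_{k+1}z_{k+1}=t_{k-1}z_{k-1}+2t_kF(z_k)+O(\delta_k).\tag{8}$$
With an exact clock and zero slack this is (4).

We now add a term that ends the play when alarms become frequent. Let $e^i$ be the strategy with clock move $i-1$ that answers yes to every test. Put $\chi(a)=1$ if $a$ agrees with $e^i$ except possibly on the two tests "worried" and "resigned," and $\chi(a)=0$ otherwise. Let $\rho(b)$ be the answer of $b$ to "resigned." Fix an integer $H$ with $H\ge2\max|u_0^i|+1$ for all $n$. The game $G_n$ has payoffs
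$$u^i(a,b)=u_0^i(a,b)+H\chi(a)\rho(b).$$
The new term does not involve a player's own answers to "worried" and "resigned." These two tests are therefore still answered truthfully up to the slack.

Finally, define *starting records* with $W=D=0$. Player 1 has $(X_5,X_1,X_3)=\frac1{21}(11,2,8)$ and $Z=z^*$. Player 2 has $(X_0,X_2,X_4)=\frac1{21}(1,4,16)$ and $Z=0$. Let $\xi^i(a)$ be the scores that (7) assigns to them.

**THEOREM A.** *For every $n\ge2$ the profile $e=(e^1,e^2)$ is the unique Nash equilibrium of $G_n$, and it is strict. Moreover:*

(a) *If $n\in K$, every process with slack $o(t)$ plays $e$ from some time on.*

(b) *For each $\alpha\in(0,1)$ there is $C_\alpha$, independent of $n$, such that the following holds. Let $n\notin K$, $c>0$, and $t_0^{1-\alpha}\ge C_\alpha c\,3^n$. In a process that starts at $t_0$ with scores $t_0\xi$ and has slack $ct^\alpha$, neither player ever uses $e^i$.*

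*Proof.* Against $e^{-i}$, answering yes to "worried" earns 99 and answering yes to "resigned" earns 9. By the choice of $H$, the unique best reply is $e^i$. So $e$ is a strict equilibrium.

Consider any process with slack $o(t)$. By adding a constant to the slack, we may assume that its initial scores come from records with $W=0$. There are two cases.

*Case 1: some player has $W(t)\ge t/20$ at arbitrarily large times.* At all large times $s$, a player with $W(s)\ge s/40$ claims to be worried. So a player with $W(t)\ge t/20$, for large $t$, makes this claim throughout $[t,2t]$, and her rival has $W(2t)\ge t$. Repeating the argument with the roles exchanged, both players have $W(s)\ge s/20$ at $s=4t$. By induction over successive doublings, both claim to be worried forever after.

Hence $W(t)/t\to1$ for both, and both eventually claim to be resigned forever. By the choice of $H$, strategies with $\chi=0$ then trail by an amount that grows linearly. Thus $e$ is played from some time on.

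*Case 2: both players have $W(t)<t/20$ for all large $t$.* Eventually nobody claims to be resigned, so the term in $H$ contributes a bounded amount to the scores. The path is therefore a process in $G_n^0$ with slack $o(t)$. Lemma 1 gives a complete process in $G_n^0$ whose records start at zero and satisfy $W(t)\le t/20$ for all $t$.

In this complete process no $X$ is uniform at any $t>0$. Otherwise its owner would claim to be central throughout $(t,4t/3)$, and her rival would have $W(4t/3)\ge t/3$. So Lemma 3 applies, and Lemma 6 applies to every round with $\delta=0$.

Each $z_k$ is within $\eta$ of a box, since otherwise Lemma 6(c) would give the receiver $W(2t_k)\ge t_k/2$. By (8), the sequence $(z_k)_{k\in\mathbb Z}$ solves (4). Lemma 5(a) now shows that $n\notin K$. This proves (a).

For uniqueness, play any Nash equilibrium constantly, starting from zero scores at time 0. This process has slack 0 and is its own limit in Lemma 1. Case 2 is impossible, because there the clock moves cycle. So Case 1 holds and the equilibrium is $e$.

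We turn to (b). Start the records at $t_0$ times the starting records, and take $C_\alpha$ large enough that the slack is below $t/2$. As long as both players have $W\le t/200$, nobody claims to be worried or resigned. It is therefore enough to show that $W$ stays zero.

Up to the first time at which some $W$ reaches $t/200$, the process is also a process in $G_n^0$. It can be continued in that game with the same slack, by choosing best replies at short intervals. So it is enough to treat processes in $G_n^0$.

The time $t_0$ is a 0-turn with deviation zero. Put $\varepsilon_k=c(4t_k)^\alpha$. If $ct_0^{\alpha-1}$ is small enough, Lemma 2 gives by induction turns $t_k$ with $t_{k+1}\ge\frac32t_k$ and
$$\delta_k=O(\varepsilon_0+\dots+\varepsilon_k)\le C'_\alpha c\,t_k^\alpha .$$
With $\lambda=\max\{3/4,(2/3)^{1-\alpha}\}$ it follows that
$$\delta_k/t_k\le C'_\alpha c\,t_0^{\alpha-1}\lambda^k\le(10C'_\alpha/C_\alpha)\,\eta\lambda^k.$$
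For large $C_\alpha$, Lemma 6 thus applies to every round.

We have $z_0=z^*$, and the receiver's initial $Z$ corresponds to $z_{-1}=0$. Divide (8) by $t_{k+1}$ and use (1). For large $C_\alpha$, the resulting error in (4) is at most $\kappa\eta\lambda^k$ as long as the preceding terms are within $\eta$ of boxes. By Lemma 5(b) and induction, every $z_k$ is within $\eta/2$ of a box.

By Lemma 6, nobody ever claims to be central or faulty. Nobody claims to be worried while $W\le t/200$. Hence $W$ stays zero for both players. ∎

## 6. UNDECIDABILITY OF BELIEF AFFIRMING AND OF CONVERGENCE

Two things remain. We must reach the starting scores in a single period, and we must show that the unending computation is not belief affirming. The coordinate $D$ serves the second purpose. It is a copy of the coordination example in [15, Section 4].

**THEOREM B.** *For every recursively enumerable set $K$ there are an integer $N$, an $N\times N$ bimatrix $\Gamma(x)$ whose entries are integer polynomials in $x$, and pure profiles $e$ and $o$, with the following properties. For each $n\ge2$, the unique Nash equilibrium of $\Gamma(3^n)$ is $e$, and it is strict. Moreover:*

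(a) *If $n\in K$, every discrete or continuous fictitious play, from any priors, plays $e$ from some time on. Thus every such play approaches equilibrium, and every discrete one is smooth and belief affirming.*

(b) *If $n\notin K$, then in every discrete or continuous fictitious play whose priors are sufficiently close to $o$, neither player ever uses $e^i$. In discrete time both players switch in every period, and*
$$\liminf_{t\to\infty}\,(E^i(t)-A^i(t))>0,\qquad i=1,2.$$

*Proof.* Put $t_0=C9^n$, with an integer $C$ to be chosen. Add to $G_n$ one strategy $o^i$ for each player. It pays its user $-1$ against everything, and for each old strategy $a$,
$$u^i(a,o^{-i})=t_0\,\xi^i(a)+\tfrac12(-1)^{i+1}a_D.$$
Multiplying all payoffs by $3^n$ and by a fixed positive integer turns them into integer polynomials in $3^n$. This defines $\Gamma$. Rescaling does not affect fictitious play, so we work with the unscaled payoffs.

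A strategy that answers no to every test always earns at least 0. So $o^i$ is strictly dominated and is never a best reply. The equilibria are therefore those of $G_n$, and every fictitious play is a process in $G_n$ with bounded slack. Theorem A gives uniqueness, strictness, and (a).

For (b), take the priors so close to $o$ that all initial scores are within $1/8$ of $u^i(a,o^{-i})$. Shift time so that play begins at $t_0$, and replace the initial scores by $t_0\xi$. The payoffs of $G_n$ are bounded independently of $n$. Hence the slack is at most a constant $c$ that depends on neither $n$ nor $C$. Choose $C\ge(C_{1/2}\,c)^2$. Theorem A(b) shows that $e^i$ is never used, and its proof shows that nobody claims to be resigned.

Now let time be discrete, and return to the true scores. Start player 1's $D$ at $1/2$ and player 2's at $-1/2$. Changing $a_D$ from 0 to 1 changes a score by $D$, with an error of at most $1/4$. So player 1 first answers yes and player 2 answers no. Their outputs exchange the two values of $D$, and both answers alternate forever.

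Let $M^i(t)$ be player $i$'s highest score at the beginning of period $t$. The strategy she uses in that period has the wrong answer $a_D$ for period $t+1$. The inequality in the proof of the Rosy Theorem of [15] therefore holds with a margin:
$$M^i(t+1)\ge M^i(t)+u^i(\sigma^i(t),\sigma^{-i}(t))+\tfrac14.$$
Also $M^i(t)=(|w^i|+t-1)E^i(t)$, where $|w^i|$ is the total weight of the prior. Summing over periods gives $\liminf(E^i-A^i)\ge1/4$. ∎

**COROLLARY 1.** *There is an $N$ for which each of the following properties of $N\times N$ integer games is undecidable, even among games with a unique equilibrium that is strict:*

(i) *every discrete fictitious play is belief affirming;*

(ii) *every discrete fictitious play is smooth;*

(iii) *every discrete fictitious play approaches equilibrium;*

(iv) *every continuous fictitious play approaches equilibrium.*

*In each case the integer games that lack the property are not recursively enumerable, and the real games that have it do not form a semialgebraic set. The same conclusions hold if the property is required only for pure initial profiles, only for almost all priors, or, in discrete time, only for a given tie-breaking rule.*

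*Proof.* Let $K$ be recursively enumerable and not recursive. By Theorem B, $\Gamma(3^n)$ has any one of these properties, in any of these versions, exactly when $n\in K$. The complement of $K$ is not recursively enumerable.

If a property were semialgebraic, the real $x$ for which $\Gamma(x)$ has it would form a finite union of intervals. Then $K$ would be finite or cofinite. ∎

**COROLLARY 2.** *For the same $N$, consider the $N\times N$ integer games with a unique equilibrium at which every discrete fictitious play eventually stays. No computable function of the payoffs bounds the first period in which that equilibrium is played, even from pure initial profiles.*

*Proof.* Given such a bound, run a fictitious play of $\Gamma(3^n)$ from $o$ for that many periods. The profile $e$ appears exactly when $n\in K$. This would decide $K$. ∎

## 7. EXPONENTIAL WEIGHTING PROCESSES

Theorem A tolerates slack of order $t^\alpha$ for every $\alpha<1$. Its conclusion therefore survives the usual smoothing of best replies.

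Fix $\beta>0$ and $0\le\gamma<1$. An *exponential weighting process* starts at a time $t_0\ge1$ with arbitrary scores, and gives strategy $a$ a probability proportional to
$$\exp\bigl(\beta t^{-\gamma}U^i(a,t)\bigr).$$
We consider three versions. In the first, these mixed strategies are played in continuous time. In the second, they are played in discrete time. In the third, time is discrete and a pure strategy drawn from them is played.

For $\gamma=0$ the first two versions are the replicator dynamics and multiplicative weights, started at an interior point. For $\gamma=1/2$ the third is the familiar no-regret form of cautious fictitious play [10] with vanishing noise.

**THEOREM C.** *Fix $\beta$, $\gamma$, and one of the three versions, and let the game be $G_n$.*

(a) *If $n\in K$, play converges to $e$ from every starting time and all initial scores (almost surely, in the third version).*

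(b) *If $n\notin K$, there are a starting time and a nonempty open set of initial scores from which the weight of $e^i$ in play tends to zero for both players (with probability at least $1/2$, in the third version).*

*Proof.* Choose $\alpha\in(\gamma,1)$. Say that a strategy *lags* if its score trails by more than $t^\alpha$. The lagging strategies have total probability at most $|S^i|\exp(-\beta t^{\alpha-\gamma})$, which is summable and integrable.

In the first two versions, move this probability to a strategy with the highest score. The change in play tends to zero, and the resulting change in scores is bounded independently of $t_0$. The modified path thus has slack $ct^\alpha$, with $c$ independent of $t_0$. Theorem A(a) gives (a). For (b), take initial scores within 1 of $t_0\xi$, absorb this difference in $c$, and apply Theorem A(b) with $t_0$ large.

In the third version, the Borel–Cantelli lemma shows that almost surely a lagging strategy is drawn only finitely often. If $t_0$ is large, then with probability at least $1/2$ none is ever drawn. Apply Theorem A to the realized path in the same way. ∎

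**COROLLARY 3.** *For integer bimatrix games of some fixed size, with a unique equilibrium that is strict, it is undecidable whether every interior orbit of the replicator dynamics converges to that equilibrium. The same holds for multiplicative weights with any fixed step size.*

*Proof.* When $\gamma=0$ the starting time is irrelevant, and the initial scores give exactly the interior initial points. Clearing the denominators of $G_n$ only changes $\beta$. Apply Theorem C with $K$ recursively enumerable and not recursive. ∎
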